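# The Cost of Splitting Layer Normalization into Parallel Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Shallow networks built from Parallel Layer Normalization (PLN) are universal approximators, but their known guarantees gain nothing from groups with more than three neurons. We determine what is lost when large groups are replaced by small ones. To approximate one Layer Normalization (LN) unit of norm size $m+1$ to $L^2$ error $\epsilon$, a shallow network of norm size $k+1<m+1$ needs exactly $\Theta(\epsilon^{-2(1-k/m)})$ groups. The lower bound allows unrestricted weights, and it survives when each group is replaced by an arbitrary function of $k$ linear forms. For $k\le m/2$, the same count holds in the uniform norm up to logarithmic factors. We also prove a separation at constant accuracy: a bounded shallow PLN network with $O(d^{3/2})$ groups in dimension $d$ can require $2^{d-k-1}$ groups of norm size $k+1$.

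## 1 Introduction

Layer Normalization (Ba et al., 2016) can serve as the only nonlinearity of a neural network. Ni et al. (2025) proved that one hidden layer suffices for universal approximation when LN is applied separately to many groups of neurons. They call these models PLN-Nets, and the number of neurons per group the norm size.

Their constructions use each group to imitate one scalar activation. Three neurons are enough for this, so a larger norm size only worsens their width bounds. This leaves open whether larger groups add approximation power, and by how much.

We answer this through a simulation problem: how many small groups replace one large group? For norm sizes $k+1<m+1$, the best $L^2$ error with $N$ groups has exact order

$$
N^{-\alpha},\qquad \alpha=\frac{m}{2(m-k)}=\frac12+\frac{k}{2(m-k)}
$$

(Theorems 4.1–4.2). Thus every additional neuron per group improves the exponent. For example, replacing one group of norm size 9 costs $\epsilon^{-3/2}$ groups of norm size 3, $\epsilon^{-1}$ groups of norm size 5, or $\epsilon^{-1/4}$ groups of norm size 8, up to constants. No other activation of $k$ variables does better than LN on this task.

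For $k\le m/2$, we attain the same exponent uniformly over all inputs. This gives a conversion between norm sizes for arbitrary shallow, position-wise and convolutional blocks (Section 5). Finally, we show that the inclusion of scalar-activation networks in PLN-Nets proved by Ni et al. cannot be reversed, even approximately, without an exponential increase in width (Theorem 4.3).

## 2 Related Work

### 2.1 Approximation by Shallow Networks and Ridge Functions

For $k=1$, a group is a sign neuron, and the exponent $\frac12+\frac1{2(m-1)}$ is classical in geometric discrepancy (Beck, 1984; Matoušek, 1995). Related results concern zonoids and ReLU networks (Bourgain and Lindenstrauss, 1988; Bourgain et al., 1989; Siegel, 2025). Our new rates are those for $k\ge2$.

Siegel and Xu (2024) obtain the Hilbert-space exponent $\frac12+\frac sD$ for dictionaries parameterized with smoothness $s$ by a $D$-dimensional manifold. A large LN unit is an average of small ones over the Grassmannian. There $D=k(m-k)$ and $s<k/2$, which gives exponents below $\frac12+\frac1{2(m-k)}$. We multiply the gain over $\frac12$ by $k$ and prove that this is optimal.

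Geuchen et al. (2024) establish the rate $N^{-s/(m-k)}$ for approximating Sobolev balls by sums of arbitrary functions of $k$ linear forms. Our exponent formally corresponds to $s=m/2$. However, their lower bound concerns the worst function in a ball, and their upper bound lets each summand have arbitrary complexity. We treat one explicit target, use boundedly many parameters per summand, and obtain uniform bounds although the target is discontinuous.

Several of our tools have earlier sources. Konovalov et al. (2008) study ridge approximation of radial functions on the ball. Testing against squares of vanishing polynomials is standard for spherical designs (Delsarte et al., 1977). Theorem 4.3 adapts the oscillating targets of Eldan and Shamir (2016) and Daniely (2017). Our construction draws on deformable inversion formulas (Gelfand et al., 1969), local nondeterminism (Berman, 1973), and the moment-preserving sampling of Bourgain and Lindenstrauss (1988).

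### 2.2 Representation Capacity of Normalization

Ni et al. (2024) showed that deep networks of affine maps and LN can fit arbitrary labels. Ni et al. (2025) proved that a shallow network with one group is not universal, and transferred approximation rates from scalar activations to PLN-Nets. Ni et al. (2026) studied the extra width needed when LN is placed next to an activation. These works do not separate different norm sizes.

## 3 Preliminaries

### 3.1 Parallel Layer Normalization

Write $|\cdot|$ for the Euclidean norm. Let $\nu(u)=u/|u|$ with $\nu(0)=0$, and write $\nu_m$ for this map on $\mathbb R^m$. If the columns of $U$ form an orthonormal basis of the mean-zero hyperplane in $\mathbb R^{k+1}$, then

$$
\mathrm{LN}[k+1](h)=\sqrt{k+1}\,U\nu_k(U^\top h).
$$

We may therefore work with $\nu_k$ in place of LN, as in Lemma 3.2 of Ni et al. (2025).

**Definition 3.1 (Shallow PLN-Nets).** The class $\mathcal P_k(N)$ consists of the maps

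$$
g(x)=c+\sum_{j=1}^N V_j\,\nu_k(A_jx+b_j).
$$

These are the shallow PLN-Nets with at most $N$ groups of norm size $k+1$. A network has *full rank* if each $A_j$ has rank $k$. Its *readout norm* is $\sum_j\|V_j\|_{\rm op}$.

### 3.2 Networks with Arbitrary Group Activations

**Definition 3.2.** The class $\mathcal R_k(N)$ consists of the maps $\sum_{j=1}^N\sigma_j(A_jx)$, where each $A_j$ has $k$ rows and each $\sigma_j$ is a locally bounded Borel function.

This class contains $\mathcal P_k(N)$, also when LN has a stabilizing constant. The class $\mathcal R_1(N)$ contains every shallow width-$N$ network with a locally bounded Borel element-wise activation.

We write $\|\cdot\|_2$ for the $L^2$ norm under the uniform probability measure on the unit ball. Spheres also carry their uniform probability measure. Throughout,

$$
1\le k<m,\qquad n=m-k,\qquad \alpha=\frac m{2n}.
$$

The constants $c,C>0$ depend only on $m$ and $k$, and on any displayed subscripts.

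## 4 Approximation across Norm Sizes

### 4.1 The Cost of One Large Group

We begin with an obstruction that uses only the dimension of the groups.

**Theorem 4.1 (Lower bound).** For every $N\ge1$ and $g\in\mathcal R_k(N)$,

$$
\|\nu_m-g\|_2\ge cN^{-\alpha}.
$$

*Proof Sketch.* In each degree above $CN^{1/n}$, at least half the dimensions of the space of homogeneous polynomials remain after requiring them to vanish on the row spaces of the $A_j$. Summing their squares and applying a Rodrigues formula gives a test function that annihilates $g$ but correlates with the target. Different degrees give orthogonal tests. See Appendix A.2.

PLN-Nets attain this bound.

**Theorem 4.2 (Matching construction).** For every $N\ge2$, there are bias-free, full-rank networks $g,\tilde g\in\mathcal P_k(N)$ such that

$$
\|\nu_m-g\|_2\le CN^{-\alpha},
\qquad
\sup_{x\in\mathbb R^m}|\nu_m(x)-\tilde g(x)|\le CN^{-\min\{\alpha,1\}}(\log N)^{m+1}.
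$$

*Proof Sketch.* Step 1: Write the target as an integral over only an $n$-parameter family of matrices $A_\theta$. A signed change of variables keeps this formula exact when the family is deformed. Step 2: Deform the family randomly at logarithmically many scales, so that no input is close to too many of the kernels $\ker A_\theta$. Step 3: Discretize the integral while preserving local moments, and realize each summand by LN groups. Step 2 is needed only for the uniform bound. See Appendix B.

Since $\alpha\le1$ exactly when $2k\le m$, these theorems determine the uniform exponent in that range. Beyond it, the exponent of full-rank networks stops improving.

**Proposition 4.1.** Every full-rank $g\in\mathcal P_k(N)$ satisfies

$$
\sup_{|x|\le1}|\nu_m(x)-g(x)|\ge\frac1{N+1}.
$$

The proof is in Appendix A.3.

**Remark 4.1.** The $L^2$ rate is unchanged if the approximating groups use stabilized LN. The lower bound already covers them. For the upper bound, scale the input weights to infinity and use dominated convergence.

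### 4.2 An Exponential Separation at Constant Accuracy

A target with several large groups can be much harder to simulate.

**Theorem 4.3 (Exponential separation).** Let $d>k$ and $t\ge1$ be integers, and put $H=\lceil20t\sqrt d\rceil$. There is a scalar network $f\in\mathcal P_{d+1}(H)$ on $\mathbb R^d$, bounded by $1$ on the unit ball, such that

$$
g\in\mathcal R_k(N),\quad N\le\tfrac12(1+t/d)^{d-k}
\quad\Longrightarrow\quad \|f-g\|_2\ge\tfrac18 .
$$

The proof is in Appendix A.4. Taking $t=d$ gives the separation stated in the abstract. In particular, a shallow PLN-Net of total width $O(d^{5/2})$ can require width greater than $2^{d-2}$ in any shallow network with an element-wise activation.

**Summary.** Norm sizes form a strict hierarchy in efficiency. One large group costs $\Theta(\epsilon^{-2(1-k/m)})$ small groups in $L^2$, and a network of large groups can have a cost exponential in the difference of norm sizes.

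## 5 Extensions to General Networks and Structured Architectures

The uniform estimate holds on all of $\mathbb R^m$. It can therefore be applied inside a network without assumptions on the preactivations.

**Corollary 5.1 (Conversion between norm sizes).** Let $f\in\mathcal P_m(H)$ have any input dimension and readout norm at most $R$. Let $0<\epsilon\le R/2$ and $\gamma=\max\{1,2-2k/m\}$. There is $g\in\mathcal P_k(N)$ with $\sup_x|f(x)-g(x)|\le\epsilon$ and

$$
N\le CH(R/\epsilon)^{\gamma}\log^C(R/\epsilon).
$$

For $2k\le m$, the exponent $\gamma$ cannot be lowered.

*Proof.* Replace every copy of $\nu_m$ by the network $\tilde g$ of Theorem 4.2 with accuracy $\epsilon/R$, and merge adjacent affine maps. Optimality follows from Theorem 4.1 with $H=R=1$. ∎

The same replacement applies to position-wise feed-forward blocks and to convolutional blocks with position-wise PLN. Its two linear maps are bias-free, so they fold into the adjacent convolutions without changing padding, as in the proof of Theorem 5.2 of Ni et al. (2025). The error bound then holds at each output position, with $R$ also summed over kernel offsets.

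## 6 Conclusion

We determined the exact $L^2$ cost of replacing one LN group by smaller groups, and the uniform cost up to logarithms when $k\le m/2$. Reducing PLN to scalar activations establishes universality, but it can miss polynomial and even exponential advantages of larger groups.

**Limitations and Future Work.** For $k>m/2$, our uniform bounds match only for full-rank networks. We do not know whether rank-deficient groups can improve on the exponent $1$. We have not optimized the logarithmic factors or the dependence on $m$. The constructions use finite differences and may have large weights, and we make no claims about training.

## A Proofs of the Lower Bounds in Section 4

### A.1 Test Functions

For a real homogeneous polynomial $P$ of degree $\ell$ on $\mathbb R^m$, define

$$
\psi_P(x)=\mathbf 1_{\{|x|<1\}}\,P(\partial)(1-|x|^2)^\ell .
$$

**Lemma A.1.** These functions have the following properties.

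1. Test functions of different degrees are orthogonal.
2. If $P\circ A^\top=0$, then $\psi_P$ is orthogonal to $\sigma(Ax)$ for every locally bounded Borel $\sigma$.
3. There is $\gamma_\ell\ne0$, independent of $P$, such that for $r>0$ and $|\omega|=1$,
$$
\widehat{\psi_P}(r\omega)=\gamma_\ell P(\omega)J_{\ell+m/2}(r)\,r^{-m/2}.
$$
Consequently, for $P,P'$ of degree $\ell$,
$$
\langle\psi_P,\psi_{P'}\rangle=\frac{c_m|\gamma_\ell|^2}{2\ell+m}\int_{S^{m-1}}PP'. \tag{1}
$$

*Proof.* The function $(1-|x|^2)^\ell$ vanishes to order $\ell$ on the sphere, so $\ell$ integrations by parts produce no boundary terms. On the ball, $\psi_P$ is thus a polynomial of degree at most $\ell$ that is orthogonal to all polynomials of lower degree. This proves part 1.

For smooth $\sigma$,
$$
P(\partial)[\sigma(Ax)]=(P(A^\top\partial)\sigma)(Ax)=0.
$$
Hence the pushforward of $\psi_P\,dx$ under $A$ is the zero measure, which proves part 2.

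The Fourier transform of $\mathbf 1_{\{|x|<1\}}(1-|x|^2)^\ell$ is a nonzero multiple of $J_{\ell+m/2}(r)r^{-\ell-m/2}$, where $J_\mu$ is the Bessel function (Stein and Weiss, 1971, Chapter IV). Differentiation gives the first formula in part 3. Equation (1) follows from Plancherel's theorem and $\int_0^\infty J_\mu(r)^2\,dr/r=1/(2\mu)$ (Watson, 1944, §13.42). ∎

**Lemma A.2.** Let $A_1,\dots,A_N\in\mathbb R^{k\times m}$, and let $t\ge1$ be an integer with $2N\le(1+t/m)^{m-k}$. There is a homogeneous polynomial $\Psi_t$ of degree $2t$ such that

$$
\Psi_t\circ A_j^\top=0\ \text{ for all }j,\qquad
0\le\Psi_t\le1\ \text{ on }S^{m-1},\qquad
\int_{S^{m-1}}\Psi_t\ge\tfrac12 .
$$

*Proof.* Homogeneous polynomials of degree $t$ form a space of dimension $D=\binom{t+m-1}{m-1}$. Each condition $p\circ A_j^\top=0$ has codimension at most $D'=\binom{t+k-1}{k-1}$. Moreover,

$$
D/D'=\prod_{i=k}^{m-1}(1+t/i)\ge2N.
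$$

The common solution space therefore has an orthonormal basis $p_1,\dots,p_s$ in $L^2(S^{m-1})$ with $s\ge D/2$. Extend it to an orthonormal basis of the whole space. By rotation invariance, $\sum_{i\le D}p_i^2=D$ on the sphere. Take $\Psi_t=D^{-1}\sum_{i\le s}p_i^2$. ∎

### A.2 Proof of Theorem 4.1

It suffices to treat the first coordinate $f(x)=x_1/|x|$. Put $t_0=\lceil m(2N)^{1/n}\rceil$. For $t\ge t_0$, apply Lemma A.2 to the matrices of $g$, and set
$$
P_t(\xi)=\xi_1\Psi_t(\xi),\qquad \ell=2t+1.
$$
By Lemma A.1, the functions $\psi_{P_t}$ are orthogonal to each other and to the first coordinate $g_1$ of $g$.

The Fourier transform of $f=\partial_1|x|$ is a nonzero multiple of $\mathrm{p.v.}\,\xi_1|\xi|^{-m-1}$. Its product with $\widehat{\psi_{P_t}}$ is absolutely integrable. Mollifying $\psi_{P_t}$ and passing to the limit therefore gives

$$
|\langle f,\psi_{P_t}\rangle|
=c|\gamma_\ell|\left(\int_{S^{m-1}}\omega_1^2\Psi_t\right)
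\left|\int_0^\infty J_{\ell+m/2}(r)\,r^{-m/2-1}dr\right|.
$$

Choose $\delta=\delta(m)>0$ so that $\{|\omega_1|<\delta\}$ has measure at most $1/4$. The first integral is then at least $\delta^2/4$. By Weber's formula (Watson, 1944, §13.24), the second equals

$$
2^{-m/2-1}\frac{\Gamma(\ell/2)}{\Gamma((\ell+m+2)/2)}\ge c\,\ell^{-m/2-1}.
$$

Since $|P_t|\le1$ on the sphere, (1) gives $\|\psi_{P_t}\|_2\le C|\gamma_\ell|\ell^{-1/2}$. Bessel's inequality now yields

$$
\|f-g_1\|_2^2
\ge\sum_{t\ge t_0}\frac{|\langle f,\psi_{P_t}\rangle|^2}{\|\psi_{P_t}\|_2^2}
\ge c\sum_{t\ge t_0}t^{-m-1}
\ge cN^{-m/n}. \qquad\blacksquare
$$

### A.3 Proof of Proposition 4.1

Let $\epsilon$ be the uniform error. Evaluate at $sx$, let $s\downarrow0$, and take the odd part in $x$. This removes the output bias and all groups with $b_j\ne0$. The remaining network $g_0$ satisfies $|\nu_m-g_0|\le\epsilon$ on $\mathbb R^m$.

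Collect the groups with the same kernel $Z$, writing $g_0=\sum_ZG_Z$. All kernels have dimension $n\ge1$. Each $Z$ therefore contains a nonzero point $p$ outside the other kernels. For every $x$, as $s\downarrow0$,

$$
g_0(p+sx)-g_0(p-sx)\to2G_Z(x),\qquad \nu(p+sx)-\nu(p-sx)\to0.
$$

Thus $|G_Z|\le\epsilon$. At any nonzero input, $1\le\epsilon+|g_0|\le(N+1)\epsilon$. ∎

### A.4 Proof of Theorem 4.3

We use Appendix A.1 with $m=d$. Let $F(x)=T_H(2|x|^2-1)$, where $T_H$ is the Chebyshev polynomial.

**Step 1: Exclude low-degree approximation.** Put $|x|=\cos(\varphi/2)$, so that $F=\cos(H\varphi)$. Under the uniform measure on the ball, $\varphi\in[0,\pi]$ has density

$$
w(\varphi)=\tfrac d2\cos^{d-1}(\varphi/2)\sin(\varphi/2).
$$

This density is unimodal and at most $\sqrt d/2$. Integration by parts gives $|\int_I\cos(h\varphi)w\,d\varphi|\le\sqrt d/h$ for every interval $I$ and $h>0$.

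Let $p$ be a polynomial of degree less than $t$ in $|x|^2$. Choose a sign function $\chi(\varphi)\in\{\pm1\}$, constant on each of at most $t$ intervals, with $\chi p\ge0$. Then
$$
|F-p|\ge\tfrac12(|F|-\chi F)\ge\tfrac12(F^2-\chi F).
$$
Integrating gives

$$
\|F-p\|_2\ge\frac14-\frac{t\sqrt d}{H}\ge\frac15. \tag{2}
$$

**Step 2: Test the remaining degrees.** The functions $\psi_{|\xi|^{2j}}$ form an orthogonal basis of the radial polynomials. Write $F=\sum_jF_j$ in this basis. By (2), $\sum_{j\ge t}\|F_j\|_2^2\ge1/25$.

For $j\ge t$, Lemma A.2 supplies $\Psi_j$ such that $\psi_{\Psi_j}$ annihilates $g$. By (1),

$$
\frac{|\langle F-g,\psi_{\Psi_j}\rangle|^2}{\|\psi_{\Psi_j}\|_2^2}
=\|F_j\|_2^2\frac{(\int\Psi_j)^2}{\int\Psi_j^2}
\ge\tfrac12\|F_j\|_2^2.
$$

Summing over $j$ gives $\|F-g\|_2\ge1/\sqrt{50}>1/8$.

**Step 3: Realize the target.** The first coordinate of $\nu_{d+1}(1,\sqrt s\,x)$ is $(1+s|x|^2)^{-1/2}$. Its divided differences at $s=0,h,\dots,Hh$ converge, as $h\downarrow0$, to nonzero multiples of $1,|x|^2,\dots,|x|^{2H}$, uniformly on the ball. The node $s=0$ needs only an output bias. Hence $F$ is a uniform limit of networks in $\mathcal P_{d+1}(H)$. Take a sufficiently close one and rescale it slightly so that it is bounded by $1$. ∎

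## B Proof of Theorem 4.2

Write $x=(u,v)\in\mathbb R^k\times\mathbb R^n$ and $\kappa=\min\{k,n\}$. A *profile* is an odd smooth function on $S^{k-1}$, extended to $\mathbb R^k$ by $Y(w)=Y(w/|w|)$ and $Y(0)=0$. Its $C^r$ norm is taken on the sphere. For $k=1$, profiles are multiples of the sign function.

Call a smooth map $W:\mathbb R^n\to\mathbb R^{n\times k}$ *admissible* if its entries are bounded by $2^{n+1}$ and its derivative is bounded. Set

$$
M(\theta)=\theta e_1^\top+W(\theta),\qquad
A_\theta x=u+M(\theta)^\top v,\qquad
\Lambda=1+\sup\|DW\|.
$$

All $k$ singular values of $A_\theta$ are at least $1$.

### B.1 An Integral Representation with $n$ Parameters

By rotation invariance, $\nu_m(x)=c\int_{S^{m-1}}\omega\operatorname{sign}(\omega\cdot x)\,d\omega$. Insert an even smooth partition of unity whose $i$-th member is supported where $|\omega_i|\ge1/(2\sqrt m)$. Each integrand is even, so we may restrict it to $\omega_i>0$ and use the coordinates $\omega/\omega_i$.

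Each coordinate of $\nu_m$ is thus a sum of $m$ functions which, after permuting the inputs, have the form

$$
F(u,v)=\int_{\mathbb R^{k-1}}\int_{\mathbb R^n}a(y,z)\operatorname{sign}(\bar y\cdot u+z\cdot v)\,dz\,dy,
\qquad \bar y=(1,y),
$$

with a fixed $a\in C_c^\infty$. It suffices to approximate one such $F$.

**Lemma B.1.** There is a fixed cube $\Theta\subset\mathbb R^n$, of side at least $1$, such that for every admissible $W$ and every $x$,

$$
F(x)=\int_\Theta\sigma_\theta(A_\theta x)\,d\theta.
$$

Here the $\sigma_\theta$ are profiles with $\|\sigma_\theta\|_{C^r}\le C_r\Lambda^n$ for all $r$.

*Proof.* For fixed $y$, the map
$$
\Phi_y(\theta)=M(\theta)\bar y=\theta+W(\theta)\bar y
$$
is a bounded perturbation of the identity. It is proper and has degree one. The degree formula says that it pushes the signed measure $\det D\Phi_y(\theta)\,d\theta$ forward to Lebesgue measure. Injectivity is not required.

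Substituting $z=\Phi_y(\theta)$ gives the representation, with

$$
\sigma_\theta(w)=\int b_\theta(y)\operatorname{sign}(\bar y\cdot w)\,dy,
\qquad
b_\theta(y)=a(y,\Phi_y(\theta))\det D\Phi_y(\theta).
$$

Since $a$ has compact support and $W$ is uniformly bounded, $b_\theta(y)$ vanishes unless $\theta$ lies in a fixed cube and $y$ in a fixed ball. The determinant is a polynomial in $y$ of degree at most $n$, with coefficients $O(\Lambda^n)$. Hence $\|b_\theta\|_{C^r}\le C_r\Lambda^n$.

On fixed neighborhoods of $\pm e_1$, the profile $\sigma_\theta$ is constant. Elsewhere on the sphere, some coordinate $w_i$ with $i\ge2$ is bounded away from zero. Use $\bar y\cdot w$ as an integration variable in place of $\bar y_i$. The sign factor then does not depend on $w$, and differentiation under the integral gives the stated bounds. ∎

### B.2 Spreading the Singularities

Discretization errors arise where $A_\theta x$ is small. For $W=0$, the set $\{\theta\in\Theta:|A_\theta x|\le t\}$ can have measure of order $t$. A random deformation reduces this to almost $t^\kappa$, simultaneously for all unit inputs.

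**Lemma B.2.** For every integer $J\ge2$, there is an admissible $W$ with $\Lambda\le CJ$ such that

$$
\operatorname{vol}\{\theta\in\Theta:|A_\theta x|\le t\}\le CJ^2t^\kappa
\qquad(|x|=1,\ t\ge2^{-J}). \tag{3}
$$

*Proof.* Fix $\beta\in C_c^\infty((-1,1)^n)$ with $0\le\beta\le1$ and $\beta=1$ on $[-\frac12,\frac12]^n$. Define

$$
W(\theta)=\sum_{j=0}^J2^{-j}\sum_{\ell\in\mathbb Z^n}G_{j\ell}\,\beta(2^j\theta-\ell),
$$

where all entries of the matrices $G_{j\ell}$ are independent and uniform on $[-1,1]$. At most $2^n$ bumps overlap at each scale. Thus $W$ is always admissible, with $\Lambda\le CJ$.

**Step 1: A conditional estimate.** Fix a unit vector $x=(u,v)$ and $t\in[2^{-J},1]$. If $|v|$ is below a sufficiently small constant, then $|A_\theta x|\ge1/2$ on $\Theta$, and (3) is immediate. Assume otherwise. The $k$ coordinates of $G_{j\ell}^\top v$ are then independent, each with density at most $C$.

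Given $\theta$ and a finite set $Z$, put $\rho=\min\{1,\operatorname{dist}_\infty(\theta,Z)\}$, with $\rho=1$ if $Z$ is empty. We claim that

$$
\Pr\big(|A_\theta x|\le t\ \big|\ (W(\theta'))_{\theta'\in Z}\big)\le C\min\{1,t/\rho\}^k. \tag{4}
$$

This is trivial when $\rho<4t$. Otherwise, choose $j\le J$ with $\rho/4<2^{-j}\le\rho/2$, and choose $\ell$ with $\beta(2^j\theta-\ell)=1$. This bump vanishes on $Z$. Conditional on all other coefficient matrices, $A_\theta x$ is a constant plus $2^{-j}G_{j\ell}^\top v$. The density bound proves (4).

**Step 2: Moments.** Polar integration gives, for every $\theta'\in\Theta$,

$$
\int_\Theta\min\{1,t/|\theta-\theta'|_\infty\}^k\,d\theta\le Ct^\kappa\log(2/t)\le CJt^\kappa.
$$

For $|Z|<J$, the right side of (4) therefore has integral at most $CJ^2t^\kappa$. Let $S$ denote the volume in (3). Expand $S^J$ as a $J$-fold integral and apply (4) successively. This gives
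$$
\mathbb E S^J\le(C_1J^2t^\kappa)^J.
$$
By Markov's inequality, $\Pr(S>LC_1J^2t^\kappa)\le L^{-J}$.

**Step 3: A union bound.** Take a $2^{-J}$-net of the sphere with at most $(3\cdot2^J)^m$ points. For a large constant $L$, with positive probability the bound holds at all net points and all $J+1$ dyadic values of $t$. Since $\|A_\theta\|\le C$ on $\Theta$, it extends to all $x$ and $t\in[2^{-J},1]$ after increasing the constant. For $t>1$, it is trivial. ∎

### B.3 Discretization

**Lemma B.3.** Let $Y$ be a profile with $\|Y\|_{C^k}\le1$, let $h:\Theta\to[-1,1]$ be measurable, and put

$$
I(x)=\int_\Theta h(\theta)Y(A_\theta x)\,d\theta.
$$

For every real $K\ge1$, there is a linear combination $\tilde I$ of at most $CK$ functions $Y(A_\theta x)$ with the following accuracy.

1. If $W=0$, then $\|I-\tilde I\|_2\le CK^{-\alpha}$.
2. If $W$ is given by Lemma B.2 and $2^J\ge K^m$, then
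$$
\sup_x|I-\tilde I|\le CJ^{(\kappa+3)/2}K^{-\min\{\alpha,1\}}.
$$

*Proof.* Put $\eta=K^{-1/n}$. Divide $\Theta$ into $O(K)$ congruent cubes $Q$, with centers $\theta_Q$ and side between $\eta/2$ and $\eta$. Treating the positive and negative parts separately, assume $h\ge0$. By homogeneity, it suffices to consider $|x|=1$.

**Step 1: Preserve local moments.** On the closed cube $Q$, consider all positive measures that agree with $h\,d\theta$ on the monomials of degree less than $k$ in the entries of $M(\theta)$. There are $D_0=O(1)$ such monomials, including the constant.

These measures form a compact, convex, metrizable set. Every extreme point is supported on at most $D_0$ points. Otherwise, one could rescale it on $D_0+1$ disjoint sets of positive mass, in two opposite ways, while preserving the moments. Choquet's theorem thus provides a random measure $\mu_Q$ with at most $D_0$ atoms, the prescribed moments, and mean $h\,d\theta|_Q$.

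Choose the $\mu_Q$ independently. Put $\mu=\sum_Q\mu_Q$ and $\tilde I(x)=\int Y(A_\theta x)\,d\mu$. Then $\tilde I-I=\sum_QX_Q$, where the errors $X_Q(x)$ are independent and centered. They satisfy

$$
|X_Q(x)|\le r_Q(x):=C\eta^n\min\{1,\Lambda\eta/|A_{\theta_Q}x|\}^k. \tag{5}
$$

Indeed, both measures have mass at most $\eta^n$, and $A_\theta x$ varies by at most $C\Lambda\eta$ on $Q$. When $|A_{\theta_Q}x|$ exceeds twice this amount, expand $Y$ to degree $k-1$ at $A_{\theta_Q}x$. The Taylor polynomial is integrated exactly, and $|D^kY(w)|\le C|w|^{-k}$ bounds the remainder.

**Step 2: The mean-square estimate.** The singular values of $A_{\theta_Q}$ are at least $1$, so $\{x:|A_{\theta_Q}x|\le t\}$ has spherical measure at most $Ct^k$. For $\Lambda=1$, summing over dyadic values of $t$ gives $\int r_Q^2\le C\eta^{2n+k}$. Consequently,

$$
\mathbb E\|I-\tilde I\|_2^2\le C\eta^{n+k}=CK^{-2\alpha}.
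$$

This proves part 1.

**Step 3: The estimate on a net.** In part 2, replacing $\theta_Q$ by any $\theta\in Q$ changes $r_Q(x)$ by at most a constant factor. Using (3) on dyadic level sets, we obtain

$$
\sum_Qr_Q(x)^2
\le C\eta^n\int_\Theta\min\{1,\Lambda\eta/|A_\theta x|\}^{2k}d\theta
\le CJ^{\kappa+2}\eta^{n+\kappa}.
$$

Put $\tau=2^{-J}\le\eta^m$ and $S_x=\{\theta\in\Theta:|A_\theta x|\le\tau\}$. The centered variables $\mu_Q(S_x)-\int_{Q\cap S_x}h$ also obey (5), because they vanish unless $|A_{\theta_Q}x|\le C\Lambda\eta$.

Take a $\tau^2$-net of the sphere with at most $e^{CJ}$ points. Hoeffding's inequality and a union bound give one choice of $\mu$ such that, at every net point $x'$,

$$
|I(x')-\tilde I(x')|\le\Delta,\qquad
\mu(S_{x'})\le\operatorname{vol}(S_{x'})+\Delta,
$$

where $\Delta=CJ^{(\kappa+3)/2}\eta^{(n+\kappa)/2}$.

**Step 4: Pass to all inputs.** Suppose $|x-x'|\le\tau^2$. For $\theta\notin S_{x'}$, homogeneity gives $|Y(A_\theta x)-Y(A_\theta x')|\le C\tau$. For $\theta\in S_{x'}$, the difference is at most $2$. By (3), the error at $x$ is therefore at most
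$$
C(\Delta+\tau+J^2\tau^\kappa)\le C\Delta.
$$
Finally, $(n+\kappa)/(2n)=\min\{\alpha,1\}$. ∎

### B.4 Realizing Profiles by LN Groups

We adapt the standard finite-difference argument (Pinkus, 1999).

**Lemma B.4.** A profile given by a homogeneous polynomial of odd degree $\ell$ is a uniform limit on $\mathbb R^k$ of sums of at most $(\ell+1)^k$ functions $b\cdot\nu_k(Tw)$ with $T$ invertible.

*Proof.* For a unit vector $e$ and $s\ge0$, let $T_s=I+(\sqrt{1+s}-1)ee^\top$. With $z=e\cdot\nu(w)\in[-1,1]$ and $s<1$,

$$
\frac{e\cdot\nu(T_sw)}{\sqrt{1+s}}
=\frac z{\sqrt{1+sz^2}}
=\sum_{j\ge0}\binom{-1/2}{j}s^jz^{2j+1}.
$$

Divided differences at $s=0$ approximate $z^\ell$ uniformly using $(\ell+1)/2$ groups. The $\ell$-th powers of linear forms span the homogeneous polynomials of degree $\ell$, a space of dimension at most $(\ell+1)^{k-1}$. ∎

### B.5 Completing the Proof

For the $L^2$ bound, take $W=0$, $\zeta=\alpha$ and $L=1$. For the uniform bound, take $W$ from Lemma B.2 with $J=\lceil m\log_2N\rceil$, and put $\zeta=\min\{\alpha,1\}$ and $L=J^{(\kappa+3)/2}$.

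Let $Y_1,Y_2,\dots$ be an orthonormal basis of odd spherical harmonics on $S^{k-1}$, ordered by degree. For $k=1$, it has one member. For $k\ge2$, the degree of $Y_i$ is of order $i^{1/(k-1)}$. There is therefore a constant $p$ such that $\|Y_i\|_{C^k}\le Ci^p$ and Lemma B.4 uses at most $Ci^p$ groups for $Y_i$.

Expand the profiles of Lemma B.1 in this basis. Repeated integration by parts with the spherical Laplacian gives the uniformly convergent expansion

$$
F(x)=\sum_i\int_\Theta h_i(\theta)Y_i(A_\theta x)\,d\theta,
\qquad |h_i|\le C_q\Lambda^ni^{-q}\quad\text{for every }q.
$$

Put $K_i=N/i^{p+2}$. If $K_i\ge1$, discretize the $i$-th integral by Lemma B.3. If $K_i<1$, omit it. In either case, its error in the chosen norm is at most
$$
C_q\Lambda^nL\,i^{p-q}K_i^{-\zeta}.
$$
Choosing $q=p+(p+2)\zeta+2$ makes the total error at most $C\Lambda^nLN^{-\zeta}$.

Only finitely many profiles remain. Replace them using Lemma B.4, with arbitrarily small additional error. The resulting groups are bias-free, and their input matrices $TA_\theta$ have rank $k$. Their number is at most

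$$
C\sum_i i^pK_i\le CN.
$$

In the $L^2$ case, $\Lambda^nL=1$. In the uniform case,
$$
\Lambda^nL\le CJ^{n+(\kappa+3)/2}\le C(\log N)^{m+1}.
$$
Combine the $m^2$ functions $F$ from Appendix B.1 and divide the budget $N$ by a constant. The finitely many small values of $N$ are covered by zero readout weights. This proves both assertions of Theorem 4.2. ∎
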